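# THE CRITICAL CONDITION NUMBER FOR SOLVING SYSTEMS OF NONLINEAR EQUATIONS WITHOUT A LIPSCHITZ BOUND ON THE JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**—We count the evaluations that a randomized algorithm needs to halve the residual of a nonlinear system in $n$ unknowns. The system is given on a Euclidean ball and has condition number $1+\epsilon$ there. No modulus of continuity is prescribed for its Jacobian.

Under the regularity condition used in the method of contractor directions, the count is bounded by an absolute constant when $\epsilon\log^2n$ is small. It is exponential in a power of $n$ when $\epsilon\log^2 n$ is large, and it is $2^{\Theta(n)}$ for every fixed $\epsilon>0$. For square systems with nonsingular Jacobian, a jump from a constant to an exponential in a power of $n$ occurs when $\epsilon$ is of order $1/\log n$.

The upper bounds are attained by a steepest descent method that evaluates the gradient at a random nearby point. The lower bounds hold for infinitely differentiable systems, and also for parallel algorithms.

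## 1. INTRODUCTION

T. Altman [1] studied systems $P(\mathbf x)=0$ whose Jacobian is bounded, uniformly continuous, and satisfies $\|P'(\mathbf x)^{\mathrm T}P(\mathbf x)\|\ge c\|P(\mathbf x)\|$ on a ball. He proved that a descent method converges without a Lipschitz condition on $P'$. He also showed that one iteration takes logarithmic parallel time, and proposed the method as a startup procedure for faster ones. The total cost of the startup was left open. We ask when this problem can be solved quickly by any method.

Suppose that $\|P'\|\le(1+\epsilon)c$, and let $Q_{\rm gen}(n,\epsilon)$ be the number of evaluations needed to halve the residual. Let $Q_{\rm sq}(n,\epsilon)$ be the same number for square systems whose Jacobian has all singular values in $[c,(1+\epsilon)c]$. Algorithms may be randomized, and evaluations are confined to the ball (see Section 2). We prove that there are absolute constants $a,A>0$ such that, for $n\ge2$ and $0<\epsilon\le1$,

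$$a\exp\big(a\,n\,e^{-A/\sqrt\epsilon}\big)\le Q_{\rm gen}(n,\epsilon)\le A\exp\big(A\,n\,e^{-a/\sqrt\epsilon}\big),\tag{1}$$

$$a\exp\big(a\,n^{1/300}e^{-A/\epsilon}\big)\le Q_{\rm sq}(n,\epsilon)\le A\exp\big(A\,n\,e^{-a/\epsilon}\big).\tag{2}$$

The critical condition number is therefore $1+\Theta(1/\log^2n)$ in general and $1+\Theta(1/\log n)$ for square systems. At these scales, multiplying $\epsilon$ by an absolute constant takes the cost from $O(1)$ to $\exp(n^{\Omega(1)})$.

When $P'$ has a given Lipschitz constant, dimension-free bounds are known [2], and their global phase is optimal among methods of Gauss–Newton type [3]. Without a regularity condition, exponential lower bounds are classical [4]. The closest results to ours are those of Kornowski and Shamir [5] and Kornowski, Padmanabhan and Shamir [6]. Ref. [6] proves a nonsmooth analogue of the lower bound in (1) at condition number 100. We know of no earlier result that locates the transition.

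On the geometric side, John [7] studied the approximation of near-isometries by isometries and the example of the logarithmic spiral. Kalton [8] showed that the approximation error is of order $\epsilon\log n$. Our upper bound combines a dyadic argument of this kind with the idea of sampling gradients at nearby points [9, 10]. Our lower bounds follow the scheme of Refs [11, 12], in which each round reveals one link of a random chain.

## 2. DESCRIPTION OF THE METHOD

Let $P$ map a domain containing $B(\mathbf x_0,R)\subset\mathbb R^n$ into $\mathbb R^m$, with continuous Jacobian. Norms are Euclidean, and $\kappa=1+\epsilon$. We call $P$ a *general system* if $R\ge10\|P(\mathbf x_0)\|/c$ and

$$\|P'(\mathbf x)^{\mathrm T}P(\mathbf x)\|\ge c\|P(\mathbf x)\|,\qquad\|P'(\mathbf x)\|\le\kappa c\tag{3}$$

throughout the ball. We call it a *square system* if, in addition, $m=n$ and all singular values of $P'(\mathbf x)$ are at least $c$. After translation and scaling,

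$$\mathbf x_0=0,\qquad c=1,\qquad R=10,\qquad\|P(0)\|\le1.$$

An *evaluation* at a point of the ball returns $P$ and $P'$ there. For the lower bounds it may return anything determined by the germ of $P$ at that point, such as all derivatives. An algorithm *succeeds* on a class if, for every member, it outputs with probability at least $1/2$ a point of the ball with $\|P(\mathbf x)\|\le\|P(0)\|/2$. The numbers $Q_{\rm gen}$ and $Q_{\rm sq}$ are the least positive numbers of evaluations that allow success. All constants in $O(\cdot)$ are absolute.

Let $\mathbf x$ be the current point, with $\rho=\|P(\mathbf x)\|>0$. A *trial* draws a standard Gaussian vector $\mathbf G$ and forms

$$\mathbf z=\mathbf x+\frac{\rho}{800\sqrt n}\mathbf G,\qquad\mathbf x'=\mathbf x-\frac\rho{20}\,\frac{P'(\mathbf z)^{\mathrm T}P(\mathbf z)}{\|P'(\mathbf z)^{\mathrm T}P(\mathbf z)\|}.\tag{4}$$

The trial is abandoned, before any evaluation, if $\|\mathbf z-\mathbf x\|>\rho/4$. The point $\mathbf x'$ is accepted as the next iterate if

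$$\|P(\mathbf x')\|\le(1-\tfrac1{150})\rho.\tag{5}$$

Trials are repeated until one is accepted.

In the two lemmas below, $\epsilon\le10^{-3}$, $f=\|P\|$ and $s=\rho/4$. We put $\omega=\sqrt\epsilon$ for general systems and $\omega=\epsilon$ for square systems. The accepted steps have total length at most $7.5$, so $B(\mathbf x,3s)\subset B(0,10)$. On $B(\mathbf x,3s)$ we have $f>0$ and $1\le\|\nabla f\|\le\kappa$.

**Lemma 2.1**

There is a unit vector $\mathbf v$ such that, for $\|\mathbf y\|\le s$,

$$f(\mathbf x+\mathbf y)\le\rho+\epsilon s-\kappa\langle\mathbf v,\mathbf y\rangle+\kappa\|\mathbf y\|^2/(2s).\tag{6}$$

Moreover, for $\mathbf z\in B(\mathbf x,s)$ and $\|\mathbf y\|\le s$,

$$f(\mathbf z+\mathbf y)+f(\mathbf z-\mathbf y)-2f(\mathbf z)\ge-5\omega\|\mathbf y\|-2\|\mathbf y\|^2/s.\tag{7}$$

*Proof.* A steepest descent path of length $s$ lowers $f$ by at least $s$. The minimum of $f$ on $B(\mathbf x,s)$ lies on the boundary, so $f(\mathbf x+s\mathbf v)\le\rho-s$ for some unit vector $\mathbf v$. Since $f$ is $\kappa$-Lipschitz and $\|s\mathbf v-\mathbf y\|\le s-\langle\mathbf v,\mathbf y\rangle+\|\mathbf y\|^2/(2s)$, we obtain (6).

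Apply the same argument to $-f$ on $B(\mathbf z,t)$, where $\|\mathbf y\|\le t\le s$, and add the inequalities for $\pm\mathbf y$. The left side of (7) is then at least $-2\epsilon t-\kappa\|\mathbf y\|^2/t$. The choice $t=\min(s,\|\mathbf y\|/\sqrt\epsilon)$ proves (7) for general systems.

For a square system, lifting segments gives a 1-Lipschitz branch of $P^{-1}$ on $B(P(\mathbf z),2s)$ that inverts $P$ on $B(\mathbf z,s)$. Put $\mathbf d_\pm=P(\mathbf z\pm\mathbf y)-P(\mathbf z)$. Given $\mathbf w$ with $\|\mathbf w\|=\|\mathbf y\|$, let $\mathbf z+\mathbf u$ be the preimage of $P(\mathbf z)+\mathbf w$ under this branch. Then $\|\mathbf u\|\le\|\mathbf y\|$ and

$$2\langle\mathbf d_\pm,\mathbf w\rangle\le\kappa^2(\|\mathbf y\|^2+\|\mathbf u\|^2)-\|\pm\mathbf y-\mathbf u\|^2\le\pm2\langle\mathbf y,\mathbf u\rangle+2(\kappa^2-1)\|\mathbf y\|^2.$$

Adding the two inequalities gives $\|\mathbf d_++\mathbf d_-\|\le5\epsilon\|\mathbf y\|$. Now (7) follows from the triangle inequality. □

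**Lemma 2.2**

A trial is accepted with probability at least

$$p=\tfrac1{25}\exp\big(-1600\,n\,e^{-1/(15\omega)}\big).\tag{8}$$

*Proof.* Let $E=\{\mathbf z\in B(\mathbf x,s):\langle\nabla f(\mathbf z),\mathbf v\rangle\le-1/4\}$. If the sampled point lies in $E$, then (6) gives

$$f(\mathbf x')\le\rho+s(\epsilon-1/20+\kappa/50),$$

which implies (5). It remains to bound the probability of $E$.

Fix $\mathbf z\in B(\mathbf x,s/100)$. Put $S(t)=(f(\mathbf z+t\mathbf v)-f(\mathbf z))/t$ and $t_i=2^{-i}s/10$. By (6) and the Lipschitz bound, $S(t_0)\le10\epsilon-0.75\kappa\le-0.74$. By (7), applied at $\mathbf z+t_i\mathbf v$,

$$S(t_i)\le S(t_{i-1})+2.5\omega+t_i/s.$$

Hence $S(t_N)\le-1/2$ for $N=\lfloor1/(20\omega)\rfloor$. Since $\|\nabla f\|\le\kappa$, at least three tenths of the segment from $\mathbf z$ to $\mathbf z+t_N\mathbf v$ lies in $E$.

Write $\sigma=\rho/(800\sqrt n)$. Then $\|\sigma\mathbf G\|\le s/100$ with probability at least $3/4$. By Fubini's theorem, there is $t\in[0,t_N]$ such that $\Pr(\mathbf x+t\mathbf v+\sigma\mathbf G\in E)\ge1/5$. The Cauchy–Schwarz inequality, applied to the ratio of the two Gaussian densities, yields

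$$1/25\le\Pr(\mathbf x+\sigma\mathbf G\in E)\,e^{t^2/\sigma^2}.$$

Finally, $t^2/\sigma^2\le400\,n\,4^{-N}\le1600\,n\,e^{-1/(15\omega)}$. □

**Theorem 2.1**

For a general or square system with $\epsilon\le10^{-3}$, the iterates of (4), (5) converge almost surely to a solution $\mathbf x^*$, and

$$\|\mathbf x_i-\mathbf x^*\|\le7.5\,(1-\tfrac1{150})^i\,\|P(\mathbf x_0)\|.$$

Each iteration takes at most $1/p$ trials in expectation. The upper bounds in (1) and (2) hold for $0<\epsilon\le1$.

*Proof.* The error estimate follows by summing the step lengths, and the number of trials is bounded by Lemma 2.2. The residual is halved after 104 iterations. Markov's inequality therefore gives the upper bounds for $\epsilon\le10^{-3}$.

For $10^{-3}<\epsilon\le1$, a steepest descent path reaches a solution within distance $\|P(0)\|$ of the origin. It suffices to search a net of that ball with mesh $\|P(0)\|/4$, which has at most $9^n$ points. □

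## 3. LOWER BOUND FOR ONE EQUATION

A *$Q$-round algorithm* makes $Q$ successive rounds of at most $Q$ simultaneous evaluations each. Every algorithm with $Q$ evaluations is of this kind. The first lemma is the standard argument of Refs [11, 12].

**Lemma 3.1**

Let $P$ be determined by independent random objects $\Theta_1,\dots,\Theta_T$. For each $\mathbf x\in B(0,10)$ and $t\le T$, suppose that an event "$\mathbf x$ is $t$-clean" has the following properties:

(a) On this event, $P$ agrees near $\mathbf x$ with a map $P_t$ determined by $\Theta_1,\dots,\Theta_t$.

(b) Given $\Theta_1,\dots,\Theta_{t-1}$, the event fails with probability at most $q$.

If $Q<T$, the output of a $Q$-round algorithm is $(Q+1)$-clean with probability at least $1-(Q^2+1)q$.

*Proof.* Fix the random choices of the algorithm, and answer round $t$ using $P_t$. Regard the output as round $Q+1$. The points of round $t$ depend only on $\Theta_1,\dots,\Theta_{t-1}$. With the stated probability, all points of every round $t$ are therefore $t$-clean. On this event, induction on $t$ shows that the run coincides with the run on $P$. □

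Fix a small $\lambda>0$ and integers $d,L$. Put $\ell_j=10\lambda^j$ and $r_j=\lambda\ell_j$. A *wave of level 0* is a function $g(\mathbf z)=\langle\mathbf b,\mathbf z\rangle$ on $\mathbb R^d$, with $\mathbf b$ uniform in $\{\pm d^{-1/2}\}^d$. A *wave of level $j\ge1$* is

$$g(\mathbf z)=\frac{\sqrt2\,\ell_j}{d}\sum_{l=1}^d\sin\Big(\frac{\sqrt d\,z_l}{\ell_j}+\varphi_l\Big),\tag{9}$$

with independent uniform phases $\varphi_l$. In both cases $\|\nabla g\|\le\sqrt2$ and $\|\nabla^2g\|\le\sqrt2/\ell_j$.

Fix $\|\mathbf z\|\le10$ and another wave $\tilde g$ of the same level. By Hoeffding's inequality, each of

$$|g(\mathbf z)|/\ell_j,\qquad\big|\|\nabla g(\mathbf z)\|^2-1\big|,\qquad|\langle\nabla g(\mathbf z),\nabla\tilde g(\mathbf z)\rangle|\tag{10}$$

exceeds $t$ with probability at most $2e^{-dt^2/8}$.

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$, with $|\eta'|\le2$.

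**Lemma 3.2**

Let each of $N_0,\dots,N_L$ be a maximum of nonnegative 2-Lipschitz functions, called its *terms*, on a Euclidean space. For $1\le j\le L$ put

$$W_j=\max_{i\le j}(N_i-r_{i+1}/4)_+,\qquad D_j=r_j/\sqrt\lambda.$$

Let $\tau_j$ be the convolution of $\eta(W_j/D_j)$ with a smooth probability density supported in a ball of radius $r_{L+1}/100$ about 0. If $\lambda\le1/144$, then:

(a) $\|\nabla\tau_j\|\le4\sqrt\lambda/r_j$.

(b) At a point of $\operatorname{supp}\tau_j$ we have $N_{j-1},N_j\le4\sqrt\lambda\,\ell_j$. For $1\le i<j$ we also have $N_{i-1},N_i\le r_i/2$ there, and $\tau_i=1$ nearby.

(c) If a term of $N_i$ is at most $r_{i+1}/8$ at a point, deleting it changes none of the $\tau_j$ near that point.

*Proof.* Part (a) holds because $W_j$ is 2-Lipschitz.

On $\operatorname{supp}\tau_j$ we have $W_j\le3D_j$, so $N_i\le r_{i+1}/4+3D_j$ for $i\le j$. For $i<j$ we have $W_i\le W_j$ and $D_j\le\lambda D_i=\sqrt\lambda\,r_i$. This gives (b).

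A term as in (c) stays below $r_{i+1}/4$ within twice the convolution radius. It therefore contributes nothing to any $W_j$ there. □

The next lemma turns a gradient through a right angle while hardly changing its length. It is the source of the square root in the lower bound (1).

**Lemma 3.3**

Let $\alpha=\pi/(2N)\le1$, with $N$ an integer. There are $K=e^{O(1/\alpha)}$, $K\ge1$, and a smooth function $H(\tau,\mathbf y)$ on $[0,1]\times\mathbb R^2$ such that:

(a) $H(0,\mathbf y)=0$, and $H(1,\mathbf y)=y_2-y_1$ for $\|\mathbf y\|\le1$;

(b) $|H|\le K$ and $|\partial_\tau H|\le K$;

(c) $\|\nabla_{\mathbf y}(y_1+H)\|=1+O(\alpha^2)$.

*Proof.* Let $\mathbf u_i$ and $\mathbf p_i$ be the unit vectors at angles $i\tau\alpha$ and $(i-\frac12)\tau\alpha$. Let $\mathbf q_i$ be $\mathbf p_i$ turned through $\pi/2$. With $b_i=8^{N-i}$, put

$$\phi_i=\eta\Big(\frac{\alpha\langle\mathbf p_i,\mathbf y\rangle}{b_i}\Big)\,\eta\Big(\frac{\langle\mathbf q_i,\mathbf y\rangle}{b_i}\Big),\qquad H=\sum_{i=1}^N\phi_i\,\langle\mathbf u_i-\mathbf u_{i-1},\mathbf y\rangle.$$

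All $\phi_i$ equal 1 on the unit disc and vanish for $\|\mathbf y\|\ge8^N/\alpha$. This gives (a) and (b).

Consecutive frames differ by an angle at most $\alpha$. On $\operatorname{supp}\phi_{i+1}$, both $\alpha|\langle\mathbf p_i,\mathbf y\rangle|$ and $|\langle\mathbf q_i,\mathbf y\rangle|$ are therefore at most $4b_{i+1}<b_i$. Thus $\phi_i=1$ near that support. Near any point there is consequently an $i$ such that

$$y_1+H=\cos(\tau\alpha/2)\langle\mathbf p_i,\mathbf y\rangle+\sin(\tau\alpha/2)(2\phi_i-1)\langle\mathbf q_i,\mathbf y\rangle.$$

On $\operatorname{supp}\phi_i$ we have $|\langle\mathbf q_i,\mathbf y\rangle|\le2b_i$. The derivatives of $\phi_i$ along $\mathbf p_i$ and $\mathbf q_i$ are bounded by $2\alpha/b_i$ and $2/b_i$. Hence the derivatives of $y_1+H$ in these directions are $1+O(\alpha^2)$ and $O(\alpha)$, which proves (c). □

**Theorem 3.1**

Let $n\ge2$ and $0<\epsilon\le1$. Suppose that a $Q$-round algorithm succeeds on all $C^\infty$ equations $P:\mathbb R^n\to\mathbb R$ with $|P(0)|\le1$ and $1\le\|\nabla P\|\le1+\epsilon$. Then $Q\ge a\exp(a\,n\,e^{-A/\sqrt\epsilon})$.

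*Proof.* In Lemma 3.3 take $N=\lceil C/\sqrt\epsilon\rceil$, with $C$ a large absolute constant. Put $\sqrt\lambda=\alpha^2/K$, $d=\lfloor n/2\rfloor$ and $L=Q$.

Choose independent waves $g_0,\dots,g_L$ of levels $0,\dots,L$. Let the even levels depend on one block of $d$ coordinates, and the odd levels on a disjoint block. Then $\nabla g_{j-1}\perp\nabla g_j$. Apply Lemma 3.2 to

$$N_j=\max\big(|g_j|,\ \tfrac12\ell_j\big|\|\nabla g_j\|^2-1\big|\big),$$

and define

$$f=g_0+\sum_{j=1}^Lr_jH\big(\tau_j,\ (g_{j-1},g_j)/r_j\big).\tag{11}$$

Given a point, let $j$ be the largest index for which it lies in $\operatorname{supp}\tau_j$. If there is none, $f=g_0$ nearby. Otherwise the later summands vanish nearby, and the earlier ones telescope by Lemma 3.2(b). Thus, locally,

$$f=g_{j-1}+r_jH\big(\tau_j,(g_{j-1},g_j)/r_j\big).$$

By the same lemma, the orthogonal vectors $\nabla g_{j-1}$ and $\nabla g_j$ have length $1+O(\sqrt\lambda)$ at the point. Hence $\|\nabla f\|=1+O(\alpha^2+K\sqrt\lambda)$, which is within $\epsilon/6$ of 1 when $C$ is large. Also $|f-g_0|\le2Kr_1\le0.01$. It follows that $P=(1+\epsilon/3)(f+\frac14)$ belongs to the class.

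Let $\Theta_t=g_J$, where $J=L+1-t$. Call $\mathbf x$ $t$-clean if $N_j(\mathbf x)\le r_{j+1}/8$ for all $j\le J$. Near such a point, $N_0,\dots,N_J$ may be deleted from all cutoffs by Lemma 3.2(c). In particular $\tau_1=\dots=\tau_J=1$, so $g_0$ and the first $J$ summands of (11) add up to $g_J$. The resulting formula involves only $g_J,\dots,g_L$.

By (10), Lemma 3.1 applies with $q=4(L+1)e^{-d\lambda^4/512}$. At a $(Q+1)$-clean point, $|g_0|\le0.01$ and so $f+\frac14\ge0.23$. Since $0<f(0)+\frac14\le0.26$, such a point does not halve the residual. Success therefore requires

$$16\,Q^3e^{-d\lambda^4/512}\ge1/2.$$

As $\lambda=e^{-O(1/\sqrt\epsilon)}$, the theorem follows. □

**Remark 3.1**

For $m\le n/2$, use $n-m+1$ unknowns in this construction and add the equations $x_l=0$ for the others. This shows that (1), with other constants, also holds for underdetermined systems whose $m$ singular values all lie in $[1,\kappa]$.

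## 4. LOWER BOUND FOR SQUARE SYSTEMS

For a square system, all $n$ components must conceal the later links of the chain. We first build a near-isometry $M$ in exponentially many variables. It reveals one variable at a time and moves only a few variables at any point. We then represent these variables by waves in $\mathbb R^n$.

Fix a small $\omega>0$ and an integer $k\ge1$, and put

$$K=e^{1/\omega},\qquad\Lambda=e^{(k/\omega)^2},\qquad\delta=\Lambda^{-6k-8}.$$

For $X>1$, let $\zeta_X:[0,\infty]\to[0,1]$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[X,\infty]$, with $|t\zeta_X'(t)|\le2/\ln X$.

A tree of height 0 is a leaf. A tree of height $h\ge1$ has a root with three ordered children: the roots of two trees of height $h-1$, followed by a leaf. Number the vertices of the tree of height $k$ in preorder as $0,\dots,T$, where $T=3\cdot2^k-3$. The subtree rooted at $v$ is then an interval $I_v$.

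For $\mathbf y\in\mathbb R^{T+1}$, define three partial norms:

- $m_v$ is the norm of $\mathbf y$ on $I_v$;
- $t_v$ is its norm on the indices after $I_v$;
- $\sigma_u$ is its norm on the indices $\ge u-1$.

If $u$ is the $\nu$th child of a vertex $v$ of height $h$, put $\delta_u=\Lambda^{6h+2\nu}\delta$, $\beta_v=\Lambda^{6h+1}\delta$, and

$$\alpha_u=\zeta_\Lambda\Big(\frac{\sigma_u}{\delta_u}\Big),\qquad\chi_v=\zeta_K\Big(\frac{K\sqrt{m_v^2+\beta_v^2}}{t_v}\Big),\qquad\theta_u=\frac\pi2\chi_v\alpha_u.\tag{12}$$

These are smooth functions of $\mathbf y$. Let $U(\mathbf y)$ be the product of the rotations through $\theta_u$ in the coordinate planes $(v,u)$, performed in lexicographic order of $(h,\nu)$. Rotations with the same $(h,\nu)$ act in disjoint planes. The entry in position $v$ after the three rotations with its children is the *carry* of $v$. The carry of a leaf is its initial entry.

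**Lemma 4.1**

For all $\mathbf y$ and $\boldsymbol\xi$, the directional derivative of $U$ satisfies $\|(\partial_{\boldsymbol\xi}U)(\mathbf y)\,\mathbf y\|=O(\omega)\|\boldsymbol\xi\|$. Moreover, $|(U(\mathbf y)\mathbf y)_0|\le|y_T|+3/\Lambda$.

*Proof.* **(a) Sizes of the entries.** Consider the evaluation of $U(\mathbf y)\mathbf y$, and let $e=\max I_u$. We claim that after the rotation $(v,u)$, the entry in position $v$ is at most $\|(y_i)_{i\ge e}\|+3\Lambda\delta_u$ in absolute value.

We use induction on the order of the rotations. Just before this one, position $u$ holds at most $m_u\le\sigma_u$. Position $v$ holds $y_{u-1}$ if $u$ is the first child. Otherwise it holds at most $\sigma_u+\delta_u$, by the claim for the preceding child. So the norm $\rho_u$ of the rotated pair satisfies

$$\rho_u\le\min(m_v,\ 2\sigma_u+\delta_u).\tag{13}$$

If $\chi_v<1$, then $m_v<t_v$, and the claim follows from (13). If $\alpha_u<1$, then $\sigma_u<\Lambda\delta_u$, and it follows again. Otherwise the new entry is the carry of $u$, up to sign. This is $y_e$ if $u$ is a leaf, and is covered by the claim for the last child of $u$ if not.

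The claim for the final rotation is the second assertion of the lemma. For the first, we split the derivative into the parts due to the $\alpha_u$ and to the $\chi_v$.

**(b) The part due to the $\alpha_u$.** Fix $(h,\nu)$. Only vertices with $\delta_u<\sigma_u<\Lambda\delta_u$ contribute. Their planes are disjoint and the later rotations preserve norms. Their contribution therefore has norm at most

$$\frac{\pi\|\boldsymbol\xi\|}{\ln\Lambda}\Big(\sum_u\frac{\rho_u^2}{\sigma_u^2}\Big)^{1/2}.$$

Let $v_1<\dots<v_r$ be their parents. By (13) and $\sigma_u\ge t_v$, each summand is at most

$$\min(9,\,m_v^2/t_v^2)=O\big(\ln(1+m_v^2/t_v^2)\big).$$

We have $m_{v_i}^2+t_{v_i}^2\le t_{v_{i-1}}^2$, so these logarithms telescope for $1<i<r$. Since $t_{v_1}\le\Lambda\delta_u$ and $t_{v_{r-1}}\ge\delta_u$, the whole sum is $O(\ln\Lambda)$. The $3k$ pairs $(h,\nu)$ together contribute $O(k/\sqrt{\ln\Lambda})\|\boldsymbol\xi\|=O(\omega)\|\boldsymbol\xi\|$.

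**(c) The part due to the $\chi_v$.** Call an internal vertex $w$ *damped* if $\chi_w<1$. Only damped vertices contribute. For such $w$ we have $t_w>\beta_w$. Hence $\alpha_u=1$ for every child $u$ of a proper descendant $v$ of $w$, and the three rotations at $v$ have a common angle $\theta$. The carries of the first two children enter the carry of $v$ with coefficients $\pm\sin\theta\cos^2\theta$ and $\pm\sin\theta\cos\theta$. Both are at most $1/2$ in absolute value.

Keeping the angles fixed, run the rotations inside $I_w$ on an arbitrary input $\mathbf a$. After the three rotations at each internal vertex $v$, add a vector $\mathbf s_v$ supported on $v$ and its children. Put $S^2=\sum\|\mathbf s_v\|^2$, and let $\Gamma$ be the norm of the vector of carries of all proper descendants of $w$. The bound on the coefficients gives

$$\Gamma\le\Gamma/\sqrt2+2\|\mathbf a\|+S.$$

Let $n_v$ be the norm of the four entries entering the rotations at $v$. These entries are $a_v$ and three carries. Therefore

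$$\sum_{v\in I_w}n_v^2=O(\|\mathbf a\|^2+S^2),\qquad\|\text{output}\|^2\le2\sum_{v\in I_w}(n_v^2+\|\mathbf s_v\|^2).\tag{14}$$

We use (14) twice. First, for the actual evaluation of $U(\mathbf y)\mathbf y$, to which $n_v$ refers from now on, it gives

$$\sum_{v\in I_w}n_v^2=O(m_w^2)\qquad\text{for every damped }w.\tag{15}$$

Second, the part of the derivative under study is obtained from zero input by inserting vectors with $\|\mathbf s_v\|=O(n_v|\partial_{\boldsymbol\xi}\chi_v|)$. Apply (14) to the disjoint subtrees of the maximal damped vertices. The remaining rotations preserve norms, so the squared norm of this part is $O(\sum_vn_v^2|\partial_{\boldsymbol\xi}\chi_v|^2)$.

We finish with the usual Carleson embedding argument. Give the index $i$ the mass $y_i^2$. Put $\phi(i)=|\xi_i/y_i|$, or 0 if $y_i=0$. Let $\phi^*(i)$ be the largest average of $\phi$ over intervals of positive mass containing $i$. The Hardy–Littlewood inequality $\|\phi^*\|_{L^2}=O(\|\phi\|_{L^2})$ holds for every measure on the line. (A finite family of intervals has a subfamily with the same union that covers no point three times.) Thus $\|\phi^*\|_{L^2}=O(\|\boldsymbol\xi\|)$.

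For damped $v$ with $m_v>0$, we have $m_v<t_v$, and so

$$|\partial_{\boldsymbol\xi}\chi_v|\le2\omega\Big(\frac{\sum_{i\in I_v}|y_i\xi_i|}{m_v^2}+\frac{\sum_{i\ge v}|y_i\xi_i|}{t_v^2}\Big)\le6\omega\min_{I_v}\phi^*.$$

For $z>0$, consider the damped vertices with $\min_{I_v}\phi^*>z$. Applying (15) to the maximal ones shows that their $n_v^2$ sum to at most a constant times the mass of $\{\phi^*>z\}$. Integration against $2z\,dz$ gives $\sum_vn_v^2|\partial_{\boldsymbol\xi}\chi_v|^2=O(\omega^2)\|\boldsymbol\xi\|^2$. □

To make the rotations ignore very small coordinates, put

$$\hat y_i=y_i\big(1-\eta(y_i/\delta)\big),\qquad M(\mathbf y)=U(\hat{\mathbf y})\,\mathbf y.$$

**Lemma 4.2**

(a) $M'(\mathbf y)$ is within $O(\omega)$ of an orthogonal matrix.

(b) If $\|\mathbf y\|\le\Lambda$, there is a set $J$ of $O(k^4K^4)$ indices such that, near $\mathbf y$, every nontrivial rotation in $M$ acts within $J$.

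(c) Suppose that $1\le t\le T$ and $|y_i|<\delta$ for all $i\ge t$. Then, near $\mathbf y$, the map $M-\mathrm{id}$ has zero components at indices greater than $t$ and does not depend on those coordinates. Moreover, $|M(\mathbf y)_0|\le0.1$.

*Proof.* (a) The map $\mathbf y\mapsto\hat{\mathbf y}$ is 5-Lipschitz, and $\|\mathbf y-\hat{\mathbf y}\|\le2\delta\sqrt{T+1}$. Each angle in (12) has gradient $O(1/(\Lambda\delta))$. Lemma 4.1, applied at $\hat{\mathbf y}$, now gives

$$\|M'(\mathbf y)-U(\hat{\mathbf y})\|=O(\omega+T^{3/2}/\Lambda)=O(\omega).$$

(b) Compute the partial norms from $\hat{\mathbf y}$, and note that $\sigma_{v+1}^2=m_v^2+t_v^2$. The three angles at $v$ vanish nearby unless

$$\sigma_{v+1}\ge\Lambda\beta_v\qquad\text{and}\qquad t_v\le K(m_v+\beta_v).$$

These inequalities imply $m_v\ge\sigma_{v+1}/(4K)$. From one such vertex to the next of the same height, $\sigma_{v+1}^2$ is therefore multiplied by at most $1-1/(16K^2)$. It lies between $\delta^2$ and $\Lambda^2$, so each height has $O(K^2k\ln\Lambda)$ such vertices. Let $J$ consist of these vertices and their children, and use $1/\omega\le K$.

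(c) Nearby, $\hat y_i=0$ for $i\ge t$, and hence $\theta_u=0$ for $u>t$. By Lemma 4.1, $|M(\mathbf y)_0|\le3/\Lambda+2\delta\sqrt{T+1}\le0.1$. □

We now pass to $\mathbb R^n$. Put $L=\lceil\ln(1/\delta)\rceil$ and $Z=C(kK)^4$. Take the absolute constant $C$ large, so that in particular $Z$ exceeds $L+1$, $K/\omega$ and the bound on $|J|$. Put

$$\gamma=Z^{-2},\qquad\lambda=Z^{-8},\qquad\mu=Z^{-34},\qquad d=\lceil Z^{70}\rceil,$$

and assume $n\ge Z^{72}$. Note that $r_{L+1}\le\delta$.

Reserve one coordinate direction $\mathbf e$ and $L+1$ further disjoint blocks of $d$ coordinates. For $1\le i\le T$ and $0\le j\le L$, let $g_{ij}$ be independent waves of level $j$ on block $j$. The *defects* of $(i,j)$ at $\mathbf x$ are the numbers

$$\big|\langle\nabla g_{ij}(\mathbf x),\nabla g_{i'j}(\mathbf x)\rangle-\mathbf 1_{i=i'}\big|,\qquad1\le i'\le T.$$

Call the index $i$ *defective* at $\mathbf x$ if a defect of some $(i,j)$ exceeds $\gamma$. Call it *clean* if it is not defective and $|g_{ij}(\mathbf x)|\le r_{j+1}/8$ for all $j$.

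**Lemma 4.3**

With probability at least $0.9$, the following hold simultaneously for all $\mathbf x\in B(0,10)$:

(a) The defects of level 0 are at most $\gamma$.

(b) There are $O(Z^5)$ defective indices, and $O(Z^{33})$ indices that are not clean.

(c) For any set of at most $Z^{34}$ indices $i$, the matrix with rows $\nabla g_{ij}(\mathbf x)$, $0\le j\le L$, has norm at most 2.

*Proof.* Fix a level $j\ge1$, and let $\varphi_{il}$ be the phases of $g_{ij}$. Consider the complex unit vectors

$$\mathbf b_i=d^{-1/2}\big(e^{\mathrm i\varphi_{il}}\big)_l,\qquad\mathbf b_{ii'}=d^{-1/2}\big(e^{\mathrm i(\varphi_{il}+\varphi_{i'l})}\big)_l\quad(i\le i').$$

At level 0, let $\mathbf b_i=\nabla g_{i0}$. Two distinct members of one family have inner product exceeding $\mu$ in modulus with probability at most $4e^{-d\mu^2/4}$. Since $d\mu^2\ge Z^2$ and $\ln T=O(k)$, with probability at least $0.9$ this happens for no pair at any level. We work on this event, which implies (a).

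Any $1/\mu$ or fewer members of one family have a Gram matrix of norm at most 2. Consequently, if $2/z^2+1\le1/\mu$, a unit vector has inner product of modulus at least $z$ with at most $2/z^2$ members.

Write $\psi_l=\sqrt d\,z_l/\ell_j$, where $z_l$ are the coordinates of block $j\ge1$. Then

$$g_{ij}=\sqrt2\,\ell_j\operatorname{Im}\sum_l\frac{e^{\mathrm i\psi_l}}{\sqrt d}(\mathbf b_i)_l,\qquad\partial_lg_{ij}=\sqrt2\operatorname{Re}\big(e^{\mathrm i\psi_l}(\mathbf b_i)_l\big),$$

$$\langle\nabla g_{ij},\nabla g_{i'j}\rangle=\operatorname{Re}\langle\mathbf b_i,\mathbf b_{i'}\rangle+\operatorname{Re}\sum_l\frac{e^{2\mathrm i\psi_l}}{\sqrt d}(\mathbf b_{ii'})_l.$$

By the first formula, $|g_{ij}|>r_{j+1}/8=\lambda^2\ell_j/8$ for only $O(\lambda^{-4})$ indices at each level. The same is true at level 0, because $\|\mathbf x\|\le\ell_0$. By the third formula, only $O(\gamma^{-2})$ pairs at each level have a defect exceeding $\gamma$. This proves (b). The second formula proves (c), since gradients of different levels are orthogonal. □

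Next we combine the waves of each index into one variable, which is smaller than $\delta$ when the index is clean. Fix $i$. Apply Lemma 3.2 on the space of pairs $(\mathbf p,\mathbf x)\in\mathbb R^{L+1}\times\mathbb R^n$. As the terms of $N_j$, take $|p_j|$ and the functions $\frac12\ell_j(D(\mathbf x)-\gamma)_+$, where $D$ runs through the defects of $(i,j)$.

Define $C_i(\mathbf p;\mathbf x)$ as follows. For $j=1,\dots,L$ in turn, rotate the current entries in positions $(0,j)$ through the angle

$$\tfrac\pi2\,\tau_j(\mathbf p,\mathbf x)\big(1-\zeta_K(\varrho/r_j)\big),\tag{16}$$

where $\varrho$ is the norm of this pair of entries.

**Lemma 4.4**

(a) $C_i(\cdot\,;\mathbf x)$ is a norm-preserving diffeomorphism. Its derivative is within $O(\omega)$ of an orthogonal matrix, and $\|\partial_{\mathbf x}C_i\|=O(K\sqrt\lambda)$. If $i$ is not defective at $\mathbf x$, then $\partial_{\mathbf x}C_i=0$ there.

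(b) For $j\ge1$, both $C_i$ and its inverse change entry $j$ by at most $2Kr_j$. They leave it unchanged if a defect of $(i,j)$ exceeds $2\gamma$.

(c) If $i$ is clean at $\mathbf x$, then entry 0 of $C_i$ is smaller than $\delta$ in absolute value near $((g_{ij}(\mathbf x))_j,\mathbf x)$.

*Proof.* Given $(\mathbf p,\mathbf x)$, let $j$ be the largest index for which it lies in $\operatorname{supp}\tau_j$. If there is none, $C_i$ is the identity nearby. Otherwise, by Lemma 3.2(b), the earlier rotations are exact quarter turns nearby, and the later ones are trivial.

Thus only the $j$th angle varies. Its dependence on $\varrho$ contributes $O(\omega)$ to the derivative. Its dependence on $\tau_j$ contributes $O(K\sqrt\lambda)$, since (16) vanishes for $\varrho\ge Kr_j$. By Hadamard's theorem [13], a $C^1$ self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. The last assertion of (a) follows from Lemma 3.2(c).

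Entry $j$ is changed only by the $j$th rotation, and only if $\varrho<Kr_j$ and $\tau_j\ne0$. By Lemma 3.2(b), the latter forces all defects of $(i,j)$ to be at most $\gamma+8\sqrt\lambda<2\gamma$. This proves (b).

In case (c), all rotations are quarter turns. Entry 0 is therefore $\pm p_L$, and $|g_{iL}(\mathbf x)|\le r_{L+1}/8<\delta$. □

**Theorem 4.1**

Let $n\ge2$ and $0<\epsilon\le1$. If a $Q$-round algorithm succeeds on all $C^\infty$ square systems, then $Q\ge a\exp(a\,n^{1/300}e^{-A/\epsilon})$.

*Proof.* Take $\omega$ to be a small absolute multiple of $\epsilon$. We show that no $2^k$-round algorithm succeeds when $n\ge Z^{72}=C^{72}(ke^{1/\omega})^{288}$. The theorem follows by choosing $k$ as large as possible. If no $k\ge1$ qualifies, the bound is trivial for small $a$.

Define a map $\Psi(\cdot\,;\mathbf x)$ on vectors $(y_0,\mathbf p_1,\dots,\mathbf p_T)$ in three steps:

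1. Apply $C_i(\cdot\,;\mathbf x)$ to each $\mathbf p_i$, and denote entry 0 of the result by $y_i$.
2. Replace $\mathbf y=(y_0,\dots,y_T)$ by $M(\mathbf y)$.
3. Apply the inverse of each $C_i(\cdot\,;\mathbf x)$.

Let $\mathbf g(\mathbf x)=(\langle\mathbf e,\mathbf x\rangle,(g_{ij}(\mathbf x))_{i,j})$, and put

$$\Delta(\mathbf x)=\Psi(\mathbf g(\mathbf x);\mathbf x)-\mathbf g(\mathbf x),\qquad\tilde P(\mathbf x)=\mathbf x+\mathbf g'(\mathbf x)^{\mathrm T}\Delta(\mathbf x)-\tfrac12\mathbf e.\tag{17}$$

This map is $C^\infty$.

**(a) Conditioning.** Assume the event of Lemma 4.3 and fix $\mathbf x\in B(0,10)$. Then $\|\mathbf y\|\le11\sqrt{T+1}\le\Lambda$, so Lemma 4.2(b) supplies a set $J$. Let $\mathcal J$ consist of the coordinate $y_0$ and of the pairs $(i,j)$ with $i\in J$ whose defects are all at most $2\gamma$.

Near $(\mathbf g(\mathbf x),\mathbf x)$, the map $\Psi$ fixes all coordinates outside $\mathcal J$. For $i\notin J$ this is because $C_i$ and its inverse cancel. For $i\in J$ it follows from Lemmas 4.3(a) and 4.4(b). Listing $\mathcal J$ first, we can thus write

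$$\partial_{\mathbf g}\Psi=\begin{bmatrix}X&Y\\0&I\end{bmatrix}.$$

By Lemmas 4.2(a) and 4.4(a), this matrix is within $O(\omega)$ of an orthogonal one. Multiplying it by its transpose shows that $\|Y\|=O(\omega)$ and $XX^{\mathrm T}=I+O(\omega)$.

If $i\notin J$ is clean, then $\hat y_i=0$ nearby, by Lemma 4.4(c). The columns of $Y$ belonging to $i$ therefore vanish. Let $V_1$ consist of the rows of $\mathbf g'(\mathbf x)$ that correspond to nonzero columns of $Y$. By Lemma 4.3(b) and (c), $\|V_1\|\le2$.

Let $V$ consist of the rows of $\mathbf g'(\mathbf x)$ indexed by $\mathcal J$. Each level contributes at most $Z$ rows, so $\|VV^{\mathrm T}-I\|\le2\gamma Z=O(\omega)$. Differentiating (17) gives

$$\tilde P'=\big[I+V^{\mathrm T}(X-I)V\big]+V^{\mathrm T}YV_1+V^{\mathrm T}(\partial_{\mathbf x}\Psi)_{\mathcal J}+\sum_{(i,j)\in\mathcal J}\Delta_{ij}\nabla^2g_{ij}.\tag{18}$$

The bracket would be orthogonal if $X$ were orthogonal and $V$ had orthonormal rows. It is therefore within $O(\omega)$ of an orthogonal matrix. The other three terms are $O(\omega)$:

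- The second is bounded by $\|V\|\,\|Y\|\,\|V_1\|$.
- The third is $O(Z^{5/2}K\sqrt\lambda)$, by Lemma 4.4(a) and the bound on the number of defective indices.
- The fourth is block diagonal. Its block of level 0 is zero. Its block of level $j\ge1$ has norm at most $Z\cdot4Kr_j\cdot\sqrt2/\ell_j=O(ZK\lambda)$.

By the choice of $\omega$, the singular values of $\tilde P'$ are within $\epsilon/6$ of 1. For $P=(1+\epsilon/3)\tilde P$, those of $P'$ lie in $[1,1+\epsilon]$.

**(b) Information.** Let $\Theta_i=(g_{ij})_j$. Call $\mathbf x$ $t$-clean if every index $i\ge t$ is clean at $\mathbf x$.

At such a point, Lemmas 4.4(c) and 4.2(c) show that, locally, $\Delta$ has no components with $i>t$. Its other components may be computed with $y_i$ replaced by 0 for $i>t$. Defects are symmetric in $i$ and $i'$, so the terms involving indices $i'>t$ in the cutoffs of $C_1,\dots,C_t$ vanish at $\mathbf x$. They may be deleted by Lemma 3.2(c). Thus $P$ agrees near $\mathbf x$ with a map built from $\Theta_1,\dots,\Theta_t$ alone.

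By (10), Lemma 3.1 applies with $q=4(L+1)T^2e^{-d\lambda^4/512}$. Take $Q=2^k<T$. Since $d\lambda^4\ge Z^{38}$, we have $(Q^2+2)q\le0.1$. With probability at least $0.8$, therefore, the event of Lemma 4.3 holds, the origin is 1-clean, and the output $\mathbf x$ is $(Q+1)$-clean.

In that case $\Delta(0)=0$, so $\tilde P(0)=-\mathbf e/2$ and $P$ is a square system. By Lemma 4.2(c), the output satisfies

$$\|\tilde P(\mathbf x)\|\ge|\langle\mathbf e,\tilde P(\mathbf x)\rangle|=|M(\mathbf y)_0-\tfrac12|\ge0.4>\tfrac12\|\tilde P(0)\|.$$

For a successful algorithm, the probability that $P$ is in the class and the output fails would be at most $1/2$. This is a contradiction. □

Theorems 2.1, 3.1 and 4.1 together prove (1) and (2).

## 5. PARALLEL COMPUTATION

As in Ref. [1], suppose that each entry of $P$ and $P'$ is evaluated in constant time. We also charge constant time for an arithmetic operation, a square root or a Gaussian random number. A trial (4) consists of one matrix–vector product and a bounded number of norms and vector operations. It takes time $O(\log m+\log n)$ on $O(mn)$ processors.

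Let $\epsilon\le10^{-3}$. Suppose that $\epsilon\le1/(15\ln n)^2$ for a general system, or $\epsilon\le1/(15\ln n)$ for a square system. Then $1/p$ in (8) is bounded by an absolute constant. The residual is reduced by a factor $F\ge2$ in expected total time

$$O\big((\log m+\log n)\log F\big).$$

In this range, the bound of Ref. [1] for one iteration becomes a bound for each correct digit.

The situation changes when $\epsilon$ exceeds a large constant multiple of $1/\log^2n$ or $1/\log n$, respectively. By Theorems 3.1 and 4.1, there is then an absolute $b>0$ such that, for large $n$, no algorithm succeeds in $\exp(n^b)$ rounds with $\exp(n^b)$ evaluations per round.

For general systems and fixed $\epsilon\le10^{-3}$, we also obtain the number of processors at which parallelism begins to help. Running $\lceil1/p\rceil$ trials at once halves the residual in a constant expected number of rounds. If the number of evaluations per round is below the lower bound in (1), exponentially many rounds are needed.

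## 6. CONCLUDING REMARKS

The lower bounds apply to every startup procedure that uses local information inside the ball, including damped Newton and continuation methods. The hard systems are smooth, but their second derivatives are very large, as the bounds of Ref. [2] require. A guarantee polynomial in $n$ therefore needs some further information, such as a modulus of continuity for $P'$, as soon as the condition number passes the critical scale. Our results do not concern systems given by explicit formulas.

We have not optimized the constants. Their exact values at the two thresholds remain open. For square systems with fixed $\epsilon$, the logarithm of the cost lies between constant multiples of $n^{1/300}$ and $n$, and we do not know the true exponent.
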